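# Capping the Expansion of Low-Dimensional Johnson–Lindenstrauss Transforms on Data with Small Hub Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ge and Chen bound both tails of the distortion of a Gaussian projection into any dimension α, however small. We keep both bounds and add a guarantee that never fails. Suppose a finite Euclidean dataset has a hub labeling of stretch τ and size L. For fixed α and τ, we give a nonlinear, data-dependent random map that satisfies both bounds for every data point and query point, and expands no such distance by more than O(√log L). A second map has expansion O(τ√(1+log(L/η)/α)), with an absolute constant, at the cost of an additive η in the upper tail. For τ ≥ 20 and L at least a fixed power of τ, we prove a lower bound Ω(τ√(log L/α)) for all maps. For n points of doubling dimension κ and fixed α, our expansion bound is O(√(κ+log log n)). Linear maps can require Ω(√log n) even when κ ≤ 1.

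## I. Introduction

Spatial indices work well only in a few dimensions. Li, Ge and Chen [1] therefore index the embedding vectors of a knowledge graph after applying the Johnson–Lindenstrauss (JL) transform [2]

$$x\mapsto Gx,\qquad G=A/\sqrt\alpha,$$

where A is an α×d standard Gaussian matrix and α is small, for example 3. Let l₁ and l₂ be the distances between two points before and after the transform. Their main theorem states that

$$\Pr[l_2\ge\sqrt{1+\varepsilon}\,l_1]\le\Delta_u(\varepsilon):=\big(\sqrt{1+\varepsilon}\,e^{-\varepsilon/2}\big)^\alpha\quad(\varepsilon>0),\tag{1}$$

$$\Pr[l_2\le\sqrt{1-\varepsilon}\,l_1]\le\Delta_l(\varepsilon):=\big(\sqrt{1-\varepsilon}\,e^{\varepsilon/2}\big)^\alpha\quad(0<\varepsilon<1).\tag{2}$$

The two tails have different consequences. A contracted distance adds a candidate that the query algorithm can discard. An expanded distance can lose a true answer. We would therefore like a *cap*: a number K such that l₂ ≤ Kl₁ always holds.

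Two caps are classical. A rescaled random orthogonal projection, which is the most reliable oblivious linear transform [3], has cap √(d/α). A union bound over the pairs of n data points gives O(√(1+log n/α)) [4], [5].

Our basic idea is to give each data point a short list of hubs that certify its distances. We keep the Gaussian image of each point whose hubs are not stretched, and move the other points. This gives a cap, but can damage both tails. We restore the tails by adding independent repaired maps with suitably chosen weights and thresholds.

To our knowledge, caps of this order were not known even for α = 1. Our contributions are:

- A transform that satisfies (1) and (2) for every ε and, for fixed α and τ, has cap O(√log L). A variant has absolute constants (Section III).
- Lower bounds for arbitrary maps that match these caps in the ranges stated in Section IV.
- A top-k search that is exact for all queries simultaneously, given a 2-approximate nearest neighbor of the query (Section V).

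## II. Problem Formulation

Let X ⊂ ℝᵈ be a set of n ≥ 2 data points, and let f: ℝᵈ → ℝ^α be a random map that may depend on X. For u ∈ X and v ∈ ℝᵈ with v ≠ u, write l₁ = |u−v| and l₂ = |f(u)−f(v)|. The letters c and C denote positive absolute constants.

**Definition 1 (Cap).** The map f has *cap K* if, with probability 1, l₂ ≤ Kl₁ for all u ∈ X and v ∈ ℝᵈ simultaneously.

**Definition 2 (Hub labeling [6]).** A *hub labeling of stretch τ ≥ 1 and size L* assigns to each u ∈ X a set H(u) of at most L points. Any two distinct u, v ∈ X must have a common hub z ∈ H(u) ∩ H(v) with

$$|u-z|+|z-v|\le\tau|u-v|.$$

**Remarks.** Every dataset has a labeling with τ = 1 and L = n, so we gain when L is much smaller than n. The *doubling dimension* of X is the least κ such that every subset of X can be covered by at most 2^κ subsets of at most half its diameter.

We fix a deterministic rule π: ℝᵈ → X with |v−π(v)| ≤ 2 dist(v,X). For bounded doubling dimension, such a point can be found in O(log n) distance evaluations after preprocessing [7]. Throughout, Z denotes a N(0, I_α/α) vector, which is the law of Gx for a unit vector x.

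## III. A Transform with a Cap

### A. Overall Approach

A *layer with threshold s* is a map h built from a Gaussian transform G in three steps.

1. Let S be the set of u ∈ X such that |G(u−z)| ≤ s|u−z| for all z ∈ H(u). By Definition 2, G is τs-Lipschitz on S.
2. Extend G from S to a τs-Lipschitz map h on X. This is possible by Kirszbraun's theorem [8]: a Lipschitz map between subsets of Euclidean spaces extends with the same constant. For definiteness, take the extension minimizing Σ_{u∈X}|h(u)|².
3. For any other v, set h(v) = h(π(v)) + w. Here w is G(v−π(v)), shortened if necessary to length s|v−π(v)|.

Our transform is a weighted sum f = Σ_{j≥0} a_j h_j of independent layers with increasing thresholds s_j.

### B. Accuracy Guarantees

All proofs are in the Appendix.

**Theorem 1.** *Suppose X has a hub labeling of stretch τ and size L. For every α ≥ 1 there is a random map f: ℝᵈ → ℝ^α with cap*

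$$K\le(2\alpha)^{C\tau^2}\sqrt{\ln(2L)}$$

*that satisfies (1) for all ε > 0 and (2) for all 0 < ε < 1, for every u ∈ X and v ≠ u.*

The factor in front is constant for fixed α and τ, but it is very large. It can be removed at the cost of a small additive error in the upper tail.

**Theorem 2.** *Under the same hypothesis, for every α ≥ 1 and 0 < η ≤ 1/60 there is a random map f with cap*

$$K=50\,\tau\sqrt{1+\ln(4L/\eta)/\alpha}$$

*and a Gaussian transform G such that Pr[f(v) = Gv] ≥ 1−η for every v ∈ ℝᵈ. For every u ∈ X and v ≠ u,*

$$\Pr[l_2\ge t\,l_1]\le\Pr[|Z|\ge t]+\eta\qquad(t\ge1),$$

$$\Pr[l_2\le t\,l_1]\le(1+\eta)\Pr[|Z|\le t]\qquad(0<t\le1).$$

*In particular, (2) holds for all ε, and (1) holds whenever Δ_u(ε) ≥ 60η.*

### C. Datasets with Small Labels

Say that X has *(β,ω)-covers*, where β, ω ≥ 1, if for every r > 0 there is a family of clusters in X such that:

- each cluster has diameter at most βr;
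- each point lies in at most ω clusters;
- any two distinct points at distance at most r share a cluster.

**Lemma 1.** *If X has (β,ω)-covers, it has a hub labeling of stretch 4(β+1) and size at most 2ω(2+log₂(β+1))log₂(n+1). A set of doubling dimension κ has (4,4^κ)-covers.*

**Corollary 1.** *For n points of doubling dimension κ, the cap in Theorem 2 is*

$$O\Big(\sqrt{1+\big(\kappa+\ln\ln n+\ln(1/\eta)\big)/\alpha}\Big).$$

*For fixed α, the cap in Theorem 1 is O(√(1+κ+ln ln n)).*

For example, with α = 3 and bounded κ, the cap falls from O(√log n) to O(√log log n), and (1) and (2) are unchanged.

The hypothesis also covers data that are not doubling. Start from a set of doubling dimension κ and add a noise vector to each point. Take these vectors of equal length ν, orthogonal to each other and to the data. Every squared distance grows by 2ν². Using singletons for r < √2ν and the old clusters otherwise gives (5,4^κ)-covers, so the bounds of Corollary 1 persist with the original κ. For large ν, however, the noisy set has doubling dimension log₂ n.

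## IV. Lower Bounds

Our lower bounds use the cap only on pairs of data points. Except in Theorem 4(b), they also assume that

$$\Pr[l_2\ge l_1/4]\ge1/2\quad\text{for all distinct }u,v\in X.\tag{3}$$

This follows from (2), since Δ_l(15/16) < 0.4.

**Theorem 3.** *Let τ ≥ 20 and L ≥ τ^C. There is a finite Euclidean set with a hub labeling of stretch τ and size at most L on which, for every α, every random map into ℝ^α with cap K that satisfies (3) has*

$$K\ge\frac{\tau}{480}\sqrt{\frac{\ln L}{\alpha}}.$$

In this range, Theorem 1 is optimal up to a constant for fixed α and τ. Theorem 2 is optimal up to an absolute constant when also ln L ≥ α and η ≥ 1/L.

**Theorem 4.** *Consider random maps into ℝ^α with cap K.*

*(a) For every m ≥ 2 there is a set of m^m points with κ ≤ 4m on which (3) forces K ≥ √(m/α)/24.*

*(b) For every m ≥ 2 there is a set of n = 2^m points with κ ≤ 1 with the following property. If Pr[f(u) = Gu] ≥ 3/4 for all u ∈ X, with G a Gaussian transform, then K ≥ c√(ln ln n/α).*

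*(c) There are arbitrarily large sets with κ ≤ 1 on which every linear map satisfying (3) has K ≥ c√(ln n/α).*

*(d) For every α and K there is a finite set with κ ≤ 12 on which no map with cap K satisfies (3).*

Part (a) shows that the term κ in Corollary 1 is needed by all maps. Part (b) shows that the term ln ln n is needed by maps that usually agree with G, as the map of Theorem 2 does. Part (d) shows that no cap can depend on κ and α alone.

## V. Answering Top-k Queries

Store f(X) in a spatial index, and let 1 ≤ k ≤ n.

**Algorithm 1: ExactTop-k(q)**

1. Compute π(q) and f(q).
2. Visit the data points in increasing order of |f(u)−f(q)|. Maintain the kth smallest true distance R seen so far, initially ∞.
3. Stop before the first point with |f(u)−f(q)| > KR, and return the best k points seen.

**Theorem 5.** *Let f and K come from Theorem 1 or 2. With probability 1, Algorithm 1 returns k true nearest neighbors for every q ∈ ℝᵈ. For a fixed q whose kth nearest neighbor is at distance r_k > 0, the expected number of visited points is at most*

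$$\sum_{u\in X}\min\Big\{1,\big(\sqrt e\,Kr_k/|q-u|\big)^\alpha\Big\}.$$

Correctness thus extends to adaptively chosen queries. The corresponding search in [1] can miss answers.

## VI. Related Work

**Linear transforms.** Skorski [3] found the best failure probability of an oblivious linear transform, and Jain [9] settled the dimension needed to preserve all distances. For α = 1, a cap together with a lower bound on E l₂ gives an embedding into the dominated ℓ₁ metrics of Matoušek and Rabinovich [5]. Their O(√log n) bound is essentially tight for general sets. Corollary 1 gives O(√(1+κ+ln ln n)) for Euclidean sets. The concentration argument in Lemma 5 is standard in that setting.

**Doubling sets.** Indyk and Naor [10] preserve approximate nearest neighbors for a fixed query with constant probability. They also note that linear maps fail on some doubling sets, and Theorem 4(c) is an example of that kind. The quantity κ + log log n appears in dimension reduction for clustering [11]. Snowflake embeddings [12], [13] reduce dimension after changing the metric. OpenAI [14] constructed a doubling subset of Hilbert space with no finite-dimensional bi-Lipschitz embedding. Theorem 4(d) adapts their strips and their extremal argument to random maps, replacing volume packing by concentration.

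**Ingredients.** Hub labels of size 2^{O(κ)} log n for doubling metrics are due to Slivkins [15]. Our proof of Lemma 1 uses Cohen's least-element lists [16]. Deleting bad points and extending from the rest is the Lipschitz truncation method [17], and a related use of Kirszbraun's theorem appears in [18]. Mapping a query through a nearby data point follows terminal embeddings [19]. The random balls in Theorem 3 follow [20], and Algorithm 1 is the multi-step search of [21]. Our additions are the layered sum that restores both tails and the matching bounds in terms of τ and L.

## VII. Conclusions and Future Work

For data with small hub labels, the two tail bounds of [1] are compatible with a small cap that holds for all queries. For fixed α and τ ≥ 20, the optimal cap is Θ(√log L).

The results are asymptotic, and we have not studied construction time. We do not know whether the factor (2α)^{Cτ²} in Theorem 1 can be reduced to that of Theorem 2. For bounded doubling dimension and unrestricted maps, we show only that the optimal cap is unbounded and O(√log log n).

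## Appendix: Proofs

### A. Gaussian Tails and Layers

Put Δ(t) = (t e^{(1−t²)/2})^α. Then Δ_u(ε) = Δ(√(1+ε)) and Δ_l(ε) = Δ(√(1−ε)).

**Lemma 2.** *For t ≥ 1 and y ≥ 0,*

$$\Pr[|Z|\ge t]\le\tfrac{59}{60}\Delta(t),\qquad\Pr[|Z|^2+y\ge t^2]\le e^{\alpha y/2}\Delta(t).$$

*For 0 < t ≤ 1, 0 < a ≤ 1 and x ∈ ℝ^α,*

$$\Pr[|Z|\le t]\le\tfrac{59}{60}\Delta(t),\qquad\Pr[a|Z|\le t]\le a^{-\alpha}\Pr[|Z|\le t],$$

$$\Pr[|aZ+x|\le t]\le(\sqrt e/a)^\alpha\Pr[|Z|\le t].$$

*Proof.* For t ≥ 1, rescaling the Gaussian integral gives

$$\Pr[|Z|\ge t]=t^\alpha\,\mathbb E\big[e^{-\alpha(t^2-1)|Z|^2/2};\,|Z|\ge1\big]\le\Delta(t)\Pr[|Z|\ge1].$$

Likewise Pr[|Z| ≤ t] ≤ Δ(t) Pr[|Z| ≤ 1] for t ≤ 1.

The variable U = |Z|²−1 has mean zero and kurtosis 3+12/α ≤ 15. Hölder's inequality gives E U₊ = E|U|/2 ≥ (EU²)^{1/2}/(2√15). Cauchy–Schwarz then gives Pr[U > 0] ≥ 1/60, and the same holds for −U. This proves both bounds with 59/60.

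The bound with y is Markov's inequality for e^{θ|Z|²} with θ = α(1−t⁻²)/2. Its expectation is t^α, and θ ≤ α/2.

The last two bounds hold because the density of Z is radially decreasing, and on the unit ball is at least e^{−α/2} times its maximum. ∎

Put s_*² = 8 + 8 ln(4L)/α.

**Lemma 3.** *A layer with threshold s ≥ s_\* has cap 5τs, and Pr[h(v) ≠ Gv] ≤ ½e^{−αs²/8} for every v.*

*Proof.* For u ∈ X we have |v−π(v)| ≤ 2|v−u| and |π(v)−u| ≤ 3|v−u|. Hence |h(v)−h(u)| ≤ (3τ+2)s|v−u| ≤ 5τs|v−u|.

We have h(v) = Gv unless G stretches one of at most L+1 fixed vectors by more than s. These are v−π(v) and the vectors π(v)−z with z ∈ H(π(v)). Since E e^{α|Z|²/4} = 2^{α/2}, this has probability at most (L+1)2^{α/2}e^{−αs²/4} ≤ ½e^{−αs²/8}. ∎

**Lemma 4.** *Let a_j > 0 and s_j ≥ s_\* for j ≥ 0, and put p_j = e^{−αs_j²/8}. Suppose σ² = Σa_j² ≤ 1, Σa_js_j < ∞ and Σp_j < ∞. Then f = Σa_jh_j has cap 5τΣa_js_j. Put σ_i² = Σ_{j>i}a_j² and y_i = 5τΣ_{j≤i}a_js_j. For u ∈ X and v ≠ u,*

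$$\Pr[l_2\le t\,l_1]\le\Big(\sigma^{-\alpha}+\sum_ip_i\big(\sqrt e/a_{i+1}\big)^\alpha\Big)\Pr[|Z|\le t]\qquad(t\le1),\tag{4}$$

$$\Pr[l_2\ge t\,l_1]\le\Pr[|Z|\ge t]+\sum_ip_i\Pr[\sigma_i|Z|+y_i\ge t]\qquad(t\ge1).\tag{5}$$

*Proof.* Let G_j be the transform underlying h_j. The norm |h_j(v)| is at most ‖G_j‖+s_j times a constant depending on v, X and τ. So almost surely the series converges for every v. The cap follows from Lemma 3.

Let x = (u−v)/l₁. Say that layer j *fails* if h_j differs from G_j at u or at v. This has probability at most p_j, so almost surely finitely many layers fail.

If none fails, then (f(u)−f(v))/l₁ = Σa_jG_jx, and this sum has the law of σZ. This gives the first terms of (4) and (5).

Otherwise let i be the last layer that fails. Then

$$\frac{f(u)-f(v)}{l_1}=a_{i+1}G_{i+1}x+\sum_{j\ne i+1}a_j\frac{h_j(u)-h_j(v)}{l_1}.$$

The second sum and the failure of layer i are jointly independent of G_{i+1}. Conditioning on all other layers and applying Lemma 2 gives the ith term of (4).

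On the same event, the caps of layers 0,…,i give

$$l_2/l_1\le y_i+\Big|\sum_{j>i}a_jG_jx\Big|.$$

The last vector has the law of σ_iZ and is independent of layer i. This gives the ith term of (5). ∎

### B. Proof of Theorem 1

Let b = 1/(800τ²), and let J be the least integer with (1+b)^J ≥ 100α. Define

$$w_j=\sqrt{b(1+b)^j}\quad(0\le j<J),\qquad w_j=4^{J-1-j}w_{J-1}\quad(j\ge J).$$

Put Γ² = 1+Σw_j² = (1+b)^J + w_{J−1}²/15, so that 100α ≤ Γ² ≤ 400α. Apply Lemma 4 with

$$a_j=w_j/\Gamma,\qquad s_j=2^js,\qquad s^2=s_*^2+16\ln(10^6\tau\alpha).$$

*Cap.* We have Σa_js_j ≤ (2^J+2^{J−1})s and J = O(τ² ln(2α)). This gives the stated bound on K.

*Lower tail.* Since σ² ≥ 1−1/(100α), Bernoulli's inequality gives σ^{−α} ≤ 1.006. Also a_j ≥ 4^{−j}/(600τ√α). The sum in (4) is therefore at most

$$\sum_{i\ge0}\Big(4000\,\tau\alpha\,4^i\,(10^6\tau\alpha)^{-2\cdot4^i}\Big)^\alpha\le0.01.$$

Since 1.016 < 60/59, Lemma 2 gives (2).

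*Upper tail.* For j < J we have w_j² = b(1+Σ_{l<j}w_l²), and for j ≥ J we have w_j ≤ w_{J−1}. Also 1−σ_i² = (1+Σ_{l≤i}w_l²)/Γ². It follows that a_j² ≤ b(1−σ_i²) whenever j ≤ i. Since Σ_{j≤i}s_j ≤ 2s_i,

$$\frac{y_i^2}{1-\sigma_i^2}\le100\tau^2b\,s_i^2=\frac{s_i^2}{8}.$$

By Cauchy–Schwarz, (σ_i|Z|+y_i)² ≤ |Z|²+s_i²/8. By Lemma 2, the sum in (5) is at most

$$\Delta(t)\sum_ie^{-\alpha s_i^2/8}e^{\alpha s_i^2/16}\le\Delta(t)\sum_i10^{-6\cdot4^i}\le\frac{\Delta(t)}{60}.$$

The first term of (5) is at most 59Δ(t)/60, so (1) follows. ∎

### C. Proof of Theorem 2

Apply Lemma 4 with

$$a_j=\tfrac{\sqrt3}{2}\,2^{-j},\qquad s_j=s\sqrt{j+1},\qquad s^2=16+8\ln(4L/\eta)/\alpha.$$

Then σ = 1, so G = Σa_jG_j is a Gaussian transform. Cauchy–Schwarz gives Σa_j√(j+1) ≤ √6. The cap is therefore at most 5√6·τs ≤ K.

We have p_j = p^{j+1} with p = e^{−2α}η/(4L), so Σp_j ≤ η. This gives the agreement with G by Lemma 3, and the upper tail by (5). The sum in (4) is at most

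$$2^\alpha\sum_i(2^\alpha p)^{i+1}\le2\cdot4^\alpha p\le\eta.$$

The last sentence of the theorem follows from Lemma 2. ∎

### D. Proof of Lemma 1 and Corollary 1

Order X uniformly at random. For u ∈ X, list the points by distance from u, with ties broken in advance. Call a point a *record* if it precedes, in the random order, all earlier points of this list.

The record indicators are independent with means 1/i, so their number R_u satisfies E 2^{R_u} = n+1. By Markov's inequality and a union bound, some order has R_u ≤ 2log₂(n+1) for every u. Fix it. Let z_u(r) be the first point of X ∩ B(u,r); this is always a record.

For each r ∈ {2^j : j ∈ ℤ} and each cluster Q at scale r, let z(Q) be the first point of X within distance r of Q. Let H(u) consist of the points z(Q) over all such clusters Q containing u.

If r/2 < |u−v| ≤ r, then u and v share a cluster. Its hub is within (β+1)r of both, so the stretch is at most 4(β+1).

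For Q containing u, the r-neighborhood of Q lies between B(u,r) and B(u,(β+1)r). So z(Q) is a record for u unless z_u(r) ≠ z_u((β+1)r). The function z_u changes fewer than R_u times, and each change affects at most 1+log₂(β+1) scales. Each such scale contributes at most ω hubs. This proves the size bound.

For doubling dimension κ, take a maximal subset whose distances exceed r. Use the balls of radius 2r around its points as clusters. The centers within 2r of a given point are covered by 4^κ sets of diameter at most r, each containing at most one center. This gives (4,4^κ)-covers.

Corollary 1 follows with τ = 20 and L ≤ 9·4^κ log₂(n+1). ∎

### E. Proof of Theorem 3

For m ≥ 2, divide [0,1]^m into m^m equal cubes, and let Y_m be the set of their centers. Independent uniform y, y′ ∈ Y_m satisfy E|y−y′|² = m(1−m⁻²)/6 ≥ m/8.

**Lemma 5.** *If ψ: Y_m → ℝ^α satisfies |ψ(y)−ψ(y′)| ≤ K|y−y′|+ξ for all y, y′, then*

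$$\mathbb E|\psi(y)-\psi(y')|^2\le\alpha(1.5K+\xi)^2.$$

*Proof.* For a coordinate ψ₁ of ψ, put g(x) = min_y(ψ₁(y)+K|x−y|). Then g is K-Lipschitz, and ψ₁−ξ ≤ g ≤ ψ₁ on Y_m.

Let x, x′ be independent and uniform in the cube, and let y, y′ be the centers of their cells. These centers are within distance 1/2 of x and x′, so

$$|\psi_1(y)-\psi_1(y')|\le|g(x)-g(x')|+K+\xi.$$

The Poincaré inequality on the unit cube states that Var g ≤ π⁻²E|∇g|². It bounds the L² norm of g(x)−g(x′) by √2K/π < K/2. Sum over the α coordinates. ∎

Condition (3) implies E l₂² ≥ l₁²/32. On Y_m, Lemma 5 with ξ = 0 therefore gives m/256 ≤ 2.25αK², that is,

$$K\ge\sqrt{m/\alpha}\,/\,24.\tag{6}$$

Set β = τ/4−1, m = ⌊β² ln L/8⌋ and X = Y_m. Then β ≥ τ/5 ≥ 4 and m ≥ τ² ln L/400, so (6) is the required bound. It remains to construct the labeling.

Fix r and put R = βr/2. If |u−v| ≤ r, then B(u,R) ∩ B(v,R) contains a cylinder of length r and radius √(R²−r²). A ball of radius R lies in a cylinder of length 2R and radius R. The intersection thus occupies a fraction of the ball that is at least

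$$\beta^{-1}(1-4/\beta^2)^{m/2}\ge\beta^{-1}e^{-4m/\beta^2}\ge1/(\beta\sqrt L).$$

Draw centers from a Poisson process with mean μ = 3β√L ln n per ball of radius R. Use the balls of radius R around them as clusters. A given pair at distance at most r has no common cluster with probability at most n⁻³. A given point lies in more than 3μ clusters with probability at most e^{−μ} ≤ n⁻³. Hence X has (β,3μ)-covers.

Since ln n ≤ m², Lemma 1 gives stretch τ and size O(τ^{10}√L ln⁴L). This is at most L when L ≥ τ^C. ∎

### F. Proof of Theorem 4

**(a)** A subset of ℝ^m is covered by 9^m sets of half its diameter. Take X = Y_m and apply (6).

**(b)** Take X = {Σ_{i≤m}4^{−i}b_ie_i : b ∈ {0,1}^m}. Splitting a subset by its first varying coordinate at least halves its diameter, so κ ≤ 1.

If |Ge_i| > K for some i, then f must differ from G at an endpoint of every edge in direction i. It then differs on at least half of X. Hence Pr[max_i|Ge_i| ≤ K] ≥ 1/2. Since |Ge_i| ≥ |A_{1i}|/√α, the median of the maximum of m independent absolute Gaussians gives K ≥ c√(ln m/α).

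**(c)** Extend the standard basis to a maximal 1/2-separated set {θ_i} in the unit sphere of ℝ^m. It has at most 5^m points. Take X = {0} ∪ {8^{−i}θ_i}. Removing the point of largest norm from a subset at least halves its diameter, so κ ≤ 1.

A linear map B with cap K has ‖B‖ ≤ 2K and rank at most α, so Σ_j|Be_j|² ≤ 4αK². By (3), this sum has expectation at least m/32. Hence K² ≥ m/(128α), while n ≤ 5^m+1.

**(d)** Choose m > 256α(1.5K+1)². Write Y_m = {y₁,…,y_N} and z_i = y_i/m. Then |z_i| ≤ 1, and the points 0, z₁,…,z_N are at mutual distances at least γ = 1/(2m²).

*The set.* Let r_t = (γ/100)^t for t ≥ 1, and let (W_t) contain every positive integer infinitely often. At level t, cut the plane into open horizontal strips of height r_t, and also into open vertical strips of width W_tr_t. Color each family cyclically with 1,…,N.

Let X_∞ ⊂ ℝ²×ℝ^m consist of the points (p, Σ_t r_tw_t) with finitely many nonzero labels w_t. Each w_t is either 0, or a z_i such that p lies in a level-t strip of color i.

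*Doubling.* Take a subset of diameter ρ > 0, and let t be the first level with γr_t ≤ 2ρ. Points whose labels first differ at a level s < t are at distance at least 0.96γr_s > ρ. So all labels before level t agree. The levels after t contribute at most 2ρ/25 to any distance.

Cover the projection of the subset to the plane by 25² squares of side ρ/25. If r_t ≤ ρ/25, level t contributes at most 2ρ/25. Otherwise each square meets at most two strips of each family, and we split it according to the at most five values of w_t. We obtain at most 3125 < 2¹² pieces of diameter less than ρ/2.

*Passing to X_∞.* Suppose every finite subset of X_∞ had a map with cap K satisfying (3). Take increasing finite subsets with dense union. Extend their maps by Kirszbraun's theorem, and translate them to vanish at 0.

The K-Lipschitz maps vanishing at 0 form a compact metrizable space under pointwise convergence. A weak subsequential limit is therefore a random K-Lipschitz map f on X_∞ with E l₂² ≥ l₁²/32 for all pairs. Regard f as a K-Lipschitz map F from X_∞ to the Hilbert space of square-integrable random vectors in ℝ^α.

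*An extremal sheet.* For a fixed label sequence w, the *sheet* F_w(p) = F(p, Σr_tw_t) is defined on an open subset of the plane. It is differentiable almost everywhere, by Rademacher's theorem for Hilbert targets. Let 𝒟 ⊂ [0,K²]² be the closure of the set of pairs (‖∂₁F_w(p)‖², ‖∂₂F_w(p)‖²), over all sheets and points of differentiability. Let (a\*,b\*) be its lexicographic maximum.

Choose ζ > 0 with 4mN²√ζ ≤ 1/(2N). By compactness there is Λ ≥ 0 such that

$$b\le b^*+\zeta+\Lambda(a^*-a)\qquad\text{for all }(a,b)\in\mathcal D.\tag{7}$$

Choose a positive integer W with 8K²Λ/W ≤ ζ, and put ζ′ = ζ/((1+Λ)W²). Choose a multiple M of NW with 8K²/M ≤ ζ′. Finally, choose a sheet F_w and a point p₀ where its derivative D = (D₁,D₂) satisfies ‖D₁‖² ≥ a\*−ζ′ and ‖D₂‖² ≥ b\*−ζ′.

Take a level t with W_t = W beyond the support of w, and put r = r_t. Let Q be a closed square of the grid (Mrℤ)² containing p₀. If t is large enough, Q lies in the domain of F_w, and

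$$\|F_w(p)-F_w(p_0)-D(p-p_0)\|\le Kr\qquad(p\in Q).$$

Let F_i be the sheet obtained by adding the label z_i at level t. On the strips of color i in Q, the function

$$g_i(p)=F_i(p)-F_w(p_0)-D(p-p_0)$$

satisfies ‖g_i‖ ≤ 2Kr.

*The functions g_i are nearly constant along strips.* On a segment of length ℓr in direction k ∈ {1,2} inside such a strip, the mean of ∂_kg_i has norm at most 4K/ℓ. Writing ⟨·⟩ for a mean along the segment, we get

$$\langle\|\partial_kF_i\|^2\rangle\ge\|D_k\|^2-8K^2/\ell+\langle\|\partial_kg_i\|^2\rangle.\tag{8}$$

We average (8) over segments in three ways.

1. On horizontal strips, take k = 1 and ℓ = M. The mean of ‖∂₁g_i‖² is at most 2ζ′.
2. On vertical strips, take k = 1 and ℓ = W. The mean of a\*−‖∂₁F_i‖² is at most ζ′+8K²/W. By (7), the mean of ‖∂₂F_i‖² is at most b\*+3ζ.
3. On vertical strips, take k = 2 and ℓ = M. The mean of ‖∂₂g_i‖² is then at most 5ζ.

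The square Q is tiled by blocks of size NWr×Nr, each with one row and one column of every color. Choose a uniformly random block. In each of its rows and columns, choose a uniformly random segment running along it across the block.

Sum the variations of each g_i along its two segments. The expectation of the total is at most

$$N\big(NWr\sqrt{2\zeta'}+Nr\sqrt{5\zeta}\big)\le4N^2r\sqrt\zeta.$$

Fix a choice that achieves this bound.

*Contradiction.* Let c_{ij} be the crossing of the horizontal segment of color i with the vertical segment of color j. Define the random vectors

$$\varphi_i=\frac mr\,g_i(c_{ii}),\qquad\delta_{ij}=\frac mr\big(F_i(c_{ij})-F_j(c_{ij})\big).$$

The variation bound gives ‖φ_i−φ_j−δ_{ij}‖ ≤ 1/(2N). Hence ξ = max_{i,j}|φ_i−φ_j−δ_{ij}| has L² norm at most 1/2.

The two points defining δ_{ij} are at distance r|y_i−y_j|/m. So |δ_{ij}| ≤ K|y_i−y_j| almost surely, and ‖δ_{ij}‖² ≥ |y_i−y_j|²/32. Apply Lemma 5 to each outcome of the map y_i ↦ φ_i. This gives

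$$\frac{\sqrt m}{16}-\frac12\le\Big(\frac1{N^2}\sum_{i,j}\|\varphi_i-\varphi_j\|^2\Big)^{1/2}\le\sqrt\alpha\Big(1.5K+\frac12\Big),$$

contradicting the choice of m. Some finite subset of X_∞ therefore has no such map. ∎

### G. Proof of Theorem 5

By the cap, every point that is unvisited at termination has true distance greater than R. The answer is therefore exact.

All true top-k points have image distance at most Kr_k. Once every point within that image distance has been visited, R = r_k and the search stops. So u is visited only if l₂ ≤ t l₁, where t = Kr_k/|q−u|. For t < 1, bound (2) limits this probability to Δ(t) ≤ (√e·t)^α. Sum over u. ∎
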